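# Minimax rates for covariate dimension reduction in mean residual life regression with censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating the $d$-dimensional index space of a mean residual life model when censoring may depend on all the covariates. The covariates are bounded, and their density has Hölder order $r$ and is bounded below on a ball. The failure and censoring hazards have Hölder order $s$, where $r\ge s>1$, and every index affects the failure hazard at the time origin. Under conditionally independent censoring, the root-$n$ rate is uniformly attainable if and only if $d\le 4s$, even if the covariates are known to be uniform. Beyond this threshold we give matching upper and lower bounds for every $d$, $s$ and $r$. When $r+s\ge(d+1)/2$, the exponent has a second elbow at $d=4s+4$ and stays above $(s+1)/(2s+3)$, its limit as $d$ grows. Under the same condition on $r$, this limit is the exact minimax exponent when conditional independence is replaced by a joint density of order $s$ for the failure and censoring times.

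*Keywords:* Dependent censoring, dimension reduction, mean residual life, minimax lower bound, U-statistic.

## 1 Introduction

Decisions such as ranking transplant candidates call for a patient's expected remaining lifetime, given the covariates and the time already survived. Registries record many covariates, so it is customary to summarize them by a few linear indices. Loss to follow-up need not respect this summary. It may depend on any covariate, and it gradually changes the composition of the patients at risk. We ask how much accuracy this costs in estimating the indices.

Oakes and Dasu (1990) introduced the proportional mean residual life model. Zhao, Ma, Lin and Li (2020) let the mean residual life be an unspecified function of time and $d$ indices, and studied root-$n$ efficient estimation with four derivatives of the nuisance functions. Related work treats dimension reduction for censored outcomes. Li, Wang and Chen (1999) adapted sliced inverse regression; Xia, Zhang and Xu (2010) used gradients of the conditional hazard; Zhao, Ma and Lu (2017) derived the efficient score; and Sun et al. (2019) developed counting process estimating equations. These works give sufficient conditions for particular procedures. They do not determine what is possible when $d$ is large relative to the smoothness.

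The closest lower bounds that we know concern integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995) and missing data (Robins et al., 2008, 2009). With $d$ variables and smoothness $s<d/4$, the benchmark rate in those problems is $n^{-4s/(4s+d)}$, whose exponent tends to zero as $d$ grows. Censoring is a form of missingness, so one might expect the same answer here.

We consider hazards of smoothness $s>1$, a covariate density of smoothness $r\ge s$, and indices that act from time zero. The root-$n$ threshold is again $d=4s$, but beyond it the benchmark rate is correct only when $r=s$. The reason is that a bounded censoring hazard needs time to distort the risk set. Early failures are few but nearly undistorted, and the optimal rate balances these two effects. If the covariate density is smooth enough, the exponent exceeds $(s+1)/(2s+3)$ in every dimension. With four derivatives of the hazards and uniform covariates, the exponent is $1/2$ for $d\le16$, then $(d+16)/(3d+16)$ up to $d=20$, and $(5d+17)/(11d+27)$ afterwards.

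Several of our tools are borrowed. Coupling the perturbations of two nuisance functions follows Robins et al. (2009). Matching normal moments with bounded variables, and exploiting the scarcity of close design points, are familiar from variance estimation (Wang et al., 2008; Shen et al., 2020). Durations near zero were used for identification by Heckman and Honoré (1989), and Ishwaran (1996) studied the resulting slow rates in Weibull mixtures. Our lower bound combines such ideas with a decomposition of follow-up into competing risks on geometrically growing time scales.

Section 2 states the model and Section 3 constructs the estimator. Section 4 gives the conditions and the minimax theorems. Section 5 illustrates the rates and Section 6 discusses their scope. All proofs are in the Supplement.

## 2 Mean residual life regression with dimension reduction

Let $T>0$ be the failure time and $X\in\mathbb R^p$ the covariates. The model of Zhao et al. (2020) is
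$$E(T-t\mid T\ge t,X)=m(t,\beta^{\rm T}X),\qquad t\ge0,\tag{1}$$
where $m$ is unspecified and $\beta\in\mathbb R^{p\times d}$. The integers $1\le d<p$ are fixed and known. The conditional hazard is $\lambda(t,\beta^{\rm T}X)$, with $\lambda=(1+\partial m/\partial t)/m$. Conversely, any hazard of this form with a finite mean satisfies (1).

Let $C\ge0$ be the censoring time, and let follow-up end at time 1. We observe $n$ independent copies of $(X,Z,\Delta)$, where $Z=\min(T,C,1)$ and $\Delta=I\{T\le\min(C,1)\}$.

The target is the column space of $\beta$, so we take $\beta^{\rm T}\beta=I_d$. For another such matrix $b$, choose $b_\perp$ to make $(b,b_\perp)$ orthogonal. The loss is
$${\rm dist}(b,\beta)=\|bb^{\rm T}-\beta\beta^{\rm T}\|=\|\beta^{\rm T}b_\perp\|\le1,$$
where $\|\cdot\|$ is the operator norm.

The Hölder norm $\|F\|_\alpha$ is defined as follows. With $j$ the largest integer strictly below $\alpha$, it is the sum of the supremum norms of the derivatives up to order $j$ and the $(\alpha-j)$-Hölder constants of those of order $j$. We write $\vee$ and $\wedge$ for maximum and minimum.

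## 3 A rate optimal estimator

### 3.1 A moment condition near the time origin

Suppose that $C$ and $T$ are independent given $X$. Let $f$ be the density of $X$, let $\lambda_c(t,x)$ be the censoring hazard, and put $q(t,x)=f(x)\,{\rm pr}(Z\ge t\mid X=x)$.

Fix a candidate $b$. Write $U=b^{\rm T}X$ and $V=b_\perp^{\rm T}X$, and identify $x=bu+b_\perp v$ with $(u,v)$. Let $\mathcal U=[-1/2,1/2]^d$, $\mathcal V=[-1/2,1/2]^{p-d}$ and $\mathcal S=\mathcal U\times\mathcal V$. For a smooth function $\phi$ on $\mathcal S$, set to zero outside $\mathcal S$, define the following functions of $(t,u)$:
$$A_\phi=\int_{\mathcal V}\phi\,q\,\lambda(t,\beta^{\rm T}x)\,dv,\qquad Q_\phi=\int_{\mathcal V}\phi\,q\,dv,\qquad R_\phi=-\frac{\partial Q_\phi}{\partial t}.$$
On $t<1$, the functions $A_\phi$ and $R_\phi$ are the densities of $(Z,U)$ weighted by $\Delta\phi(U,V)$ and $\phi(U,V)$, respectively. Likewise, $Q_\phi(0,\cdot)$ is the density of $U$ weighted by $\phi(U,V)$.

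Let $k=\lceil r\rceil$, where $r$ is the smoothness of $f$. Take a bounded kernel $K$ supported on $[0,1]$ with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j\le2k+1$. With $K_w=K(\cdot/w)/w$, define
$$\Psi_\phi(b)=\int_0^wK_w(t)\int_{\mathcal U}(A_\phi Q_1-A_1Q_\phi)\,du\,dt.\tag{2}$$
This vanishes at $b=\beta$. It is a moment condition of the kind used by Zhao et al. (2020), restricted to early times. Its denominator has been cleared by density weighting, as in Powell, Stock and Stoker (1989).

### 3.2 Estimation of two bilinear forms

Each product $A_\phi Q_{\phi'}$ in (2) contributes $B_1\{A_\phi,Q_{\phi'}(0,\cdot)\}-B_2(A_\phi,R_{\phi'})$, where
$$B_1(A,Q)=\iint K_w(t)A(t,u)Q(u)\,du\,dt,$$
$$B_2(A,R)=\iint K_w(t)A(t,u)\int_0^tR(t',u)\,dt'\,du\,dt.$$
The first form involves the initial covariate distribution and the second involves departures from the risk set. We estimate both by projection U-statistics, in the spirit of Laurent (1996). Piecewise polynomials below have degree at most $k$ in each variable. We write $\phi_i=\phi(U_i,V_i)$, and "ave" means the average over ordered pairs $i\ne i'$.

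Let $\Pi_j$ be the orthogonal projection in $L_2(\mathcal U)$ onto piecewise polynomials on dyadic cubes of side $2^{-j}$. Put $D_0=\Pi_0$ and $D_j=\Pi_j-\Pi_{j-1}$, and use the same symbols for their integral kernels. Given a resolution $g=2^{-J}$, set
$$\widehat B_1={\rm ave}\ \Delta_i\phi_i\phi'_{i'}\sum_{j=0}^JK_{w_j}(Z_i)D_j(U_i,U_{i'}),\qquad w_j=w\vee\{2^{-a(J-j)}g\}.\tag{3}$$
Here $a=0$ if $g\le w$. Otherwise $a$ is a fixed number in $(r/s,d)$, an interval that will be nonempty whenever it is needed.

Next let $\Pi$ project onto piecewise polynomials on dyadic cubes of side $h$ in $[0,1]\times\mathcal U$. It acts on measures through its kernel. Let $A^{(i)}$ and $R^{(i)}$ be point masses at $(Z_i,U_i)$ with weights $\Delta_i\phi_i$ and $\phi'_i$. Set
$$\widehat B_2={\rm ave}\ \{B_2(A^{(i)},\Pi R^{(i')})+B_2(\Pi A^{(i)},R^{(i')})-B_2(\Pi A^{(i)},\Pi R^{(i')})\}.\tag{4}$$
Substituting (3) and (4) into (2) gives $\widehat\Psi_\phi(b)$.

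### 3.3 Construction of the index estimator

Lemma 1 in the Supplement provides a finite set $\Phi$ and constants $w_0,c_0,M_0>0$ such that, for $w\le w_0$,
$$c_0\,{\rm dist}(b,\beta)\le\Psi(b)\equiv\max_{\phi\in\Phi}|\Psi_\phi(b)|\le M_0\,{\rm dist}(b,\beta).\tag{5}$$
Let $\widehat\Psi=\max_{\phi\in\Phi}|\widehat\Psi_\phi|$. We minimize it over successively finer nets, a device that goes back to Le Cam (1973).

Let $\mathcal N_j$ be a fixed maximal set of subspaces separated by $2^{-j}c_0/(2M_0)$. Starting from any $\widehat b_0$, let $\widehat b_j$ minimize $\widehat\Psi$ over
$$\{b\in\mathcal N_j:{\rm dist}(b,\widehat b_{j-1})\le3\cdot2^{-j}\}.$$
For a target accuracy $\delta$, the estimator $\widehat\beta$ is $\widehat b_j$ at the first $j$ with $2^{-j}\le\delta$. The values of $\delta$, $w$, $g$ and $h$ are given in Supplement S.3.

## 4 Asymptotic properties and minimax optimality

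Fix $r\ge s>1$. Let $\mathbb B$ and $\mathbb B_d$ be the centered closed balls of radius $\sqrt p$ in $\mathbb R^p$ and $\mathbb R^d$. We use the following conditions, with a sufficiently large constant $L\ge L_0(p,d,s,r)$.

**C1** (*covariates*) The density $f$ is supported in $\mathbb B$, satisfies $\|f\|_r\le L$ on $\mathbb B$, and is at least $1/L$ on $\mathbb B/2$.

**C2** (*failure hazard*) Model (1) holds, and $\|\lambda\|_s\le L$ on $[0,1]\times\mathbb B_d$.

**C3** (*effect at the origin*) For every unit vector $\mathbf e\in\mathbb R^d$, there is a $u$ with $|u|\le1/4$ and $|\mathbf e^{\rm T}\nabla_u\lambda(0,u)|\ge1/L$.

**C4** (*censoring*) Given $X$, the times $C$ and $T$ are independent, and ${\rm pr}(C\ge t\mid X=x)=\exp\{-\int_0^t\lambda_c(t',x)\,dt'\}$ for $t\le1$. Moreover, $\|\lambda_c\|_s\le L$ on $[0,1]\times\mathbb B$.

Conditions C1, C2 and C4 with $r=s=4$ parallel the four-derivative requirements of Zhao et al. (2020). Those authors impose smoothness on functions of the index, whereas we impose it on the underlying density and hazards. Condition C3 identifies the index space and requires all $d$ indices to act from the start.

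Let $\mathcal P$ be the class of laws satisfying C1–C4. For $d>4s$, define
$$\rho_C=\begin{cases}\dfrac{d+4s}{3d+4s},&4s<d\le4s+4,\\[2ex]\dfrac{(s+1)(d+1)+3s}{(2s+3)(d+1)+4s},&d\ge4s+4,\end{cases}\tag{6}$$
and
$$\rho_X=\frac{2(s+r)}{2(s+r)+d+\theta},\qquad\theta=\min\Big\{1,\frac{d(r-s)}{d+2s}\Big\}.\tag{7}$$
Put $\rho=1/2$ if $d\le4s$, and $\rho=\rho_C\wedge\rho_X$ otherwise. Theorems 1 and 2 show that the minimax rate is $n^{-\rho}$. They are proved in Supplements S.2 and S.3.

**Theorem 1.** *There is a $c>0$ such that, for all large $n$ and every estimator $\widetilde\beta$,*
$$\sup_{P\in\mathcal P}{\rm pr}_P\{{\rm dist}(\widetilde\beta,\beta)\ge cn^{-\rho}\}\ge1/4.$$
*If $d>4s$, the same bound holds with exponent $\rho_C$ over the subclass in which $X$ is uniform on $\mathbb B$.*

**Theorem 2.** *With tuning that depends only on $n,p,d,s,r$ and $L$, the estimator of Section 3 satisfies*
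$$\sup_{P\in\mathcal P}E_P\,{\rm dist}(\widehat\beta,\beta)=O(n^{-\rho}).$$

Since $\rho_C<1/2$, uniform root-$n$ estimation is possible exactly when $d\le4s$. For $d>4s$, the exponent equals $4s/(4s+d)$ if $r=s$ and is strictly larger if $r>s$.

If $d>4s$ and $r+s\ge(d+1)/2$, then $\rho_X\ge1/2$ and $\rho=\rho_C$. In particular, $\rho_C$ is the exact exponent for uniform covariates. This loss is due to censoring: with a known covariate density and no censoring, the root-$n$ rate is attainable for every $d$ (Supplement S.4).

The exponent $\rho_C$ decreases to $(s+1)/(2s+3)$ as $d\to\infty$. To interpret this limit, we drop conditional independence.

**C4′** (*dependent censoring*) The law of $(T,C)$ given $X=x$, restricted to $[0,1]^2$, has a density $\pi(t,c,x)$ with $\|\pi\|_s\le L$ on $[0,1]^2\times\mathbb B$.

Let $\mathcal P'$ be the class satisfying C1–C3 and C4′, where $\lambda$ remains the hazard of $T$ given $X$. It contains $\mathcal P$ after $L$ is enlarged. No copula is specified, and there is no exclusion restriction of the kind used by Shih, Lo and Wilke (2026).

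**Theorem 3.** *If $r+s\ge(d+1)/2$, then*
$$\inf_{\widetilde\beta}\sup_{P\in\mathcal P'}E_P\,{\rm dist}(\widetilde\beta,\beta)\asymp n^{-(s+1)/(2s+3)}.$$

The proof is in Supplement S.4. For such smooth covariate densities, independent censoring improves the exponent in every finite dimension, but the improvement vanishes as $d$ grows.

## 5 Illustration of the rates

Table 1 evaluates the exponents for hazards with four derivatives. A fixed amount of covariate smoothness postpones the curse of dimensionality. Knowing that the covariates are uniform removes it, although it does not restore the root-$n$ rate.

**Table 1.** Minimax exponents for $s=4$.

| Covariate density | Censoring | $d\le16$ | $18$ | $20$ | $30$ | $50$ | $d\to\infty$ |
|---|---|---|---|---|---|---|---|
| $r=4$ | C4 | 0.500 | 0.471 | 0.444 | 0.348 | 0.242 | 0 |
| $r=8$ | C4 | 0.500 | 0.486 | 0.474 | 0.436 | 0.320 | 0 |
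| uniform | C4 | 0.500 | 0.486 | 0.474 | 0.468 | 0.463 | 0.455 |
| uniform | C4′ | 0.455 | 0.455 | 0.455 | 0.455 | 0.455 | 0.455 |

## 6 Discussion

Our results show how far the root-$n$ conclusion of Zhao et al. (2020) can be carried within C1–C4. Four derivatives support sixteen indices and no more, while any $s>1$ suffices for $d\le4$. Their theorems are pointwise and involve further conditions on kernels and bandwidths. Theorem 1 is therefore a limit on uniform extensions of those theorems, not a counterexample to them.

The upper bounds rely on C3. This condition excludes delayed covariate effects and hazards that vanish at zero, including those in their simulations. The lower bounds remain valid for any larger class. Our estimator uses the class constants and is designed to establish the rate. We do not claim that it is adaptive or efficient, and we do not treat estimation of $m$ itself.

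## Supplement

The symbols $M$, $\lesssim$ and $O(\cdot)$ involve constants depending only on $p,d,s,r$ and $L$. We write $\mathcal H^2$ for the squared $L_2$ distance between square roots of densities. It is subadditive over products and cannot increase when data are discarded. Total variation distance is at most $\mathcal H$.

### S.1 Three useful lemmas

**Lemma 1.** *There are a finite set $\Phi$ of smooth functions and positive constants $w_0\le1/4$, $c_0$ and $M_0$ such that (5) holds for all laws in $\mathcal P$, all $b$ and all $w\le w_0$.*

*Proof.* Put $\varrho={\rm dist}(b,\beta)$, $\alpha=(s-1)\wedge1$ and $\lambda_b(t,u,v)=\lambda(t,\beta^{\rm T}bu+\beta^{\rm T}b_\perp v)$. Then $\Psi_\phi(b)=\int K_w(t)\int_{\mathcal S}\phi\,\Gamma\,du\,dv\,dt$, where
$$\Gamma(t,u,v)=q(t,u,v)\int_{\mathcal V}q(t,u,v')\{\lambda_b(t,u,v)-\lambda_b(t,u,v')\}\,dv'.$$
Since $\nabla_v\lambda_b=b_\perp^{\rm T}\beta\,\nabla_u\lambda$, we have $\|\nabla_v\lambda_b\|_\alpha\lesssim\varrho$. The function $q$ is Lipschitz. Integrating the gradient from $v'$ to $v$ therefore gives $\|\Gamma\|_\alpha\lesssim\varrho$, which yields the upper bound in (5).

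For the lower bound, let $\varrho>0$ and choose unit vectors $v_*$ and $\mathbf e$ with $\beta^{\rm T}b_\perp v_*=\varrho\mathbf e$. Let $u_*$ be the point given by C3. Put $x_1=\beta u_*$ and $x_2=x_1+\tau b_\perp v_*$, with $\tau\le1/4$. Both points lie in $\mathcal S\subset\mathbb B/2$ and have the same coordinate $u$. For a small fixed $\tau$, C2 and C3 give
$$\Big|\frac{\Gamma(0,x_2)}{f(x_2)}-\frac{\Gamma(0,x_1)}{f(x_1)}\Big|=Q_1(0,u)\,|\lambda(0,u_*+\tau\varrho\mathbf e)-\lambda(0,u_*)|\ge\frac{\tau\varrho}{2L^2}.$$
Hence $|\Gamma(0,x_*)|\ge2c_0\varrho$ at one of these points $x_*$, where $c_0=\tau/(8L^3)$.

Partition $\mathcal S$ into cubes of side at most $w_0$. Let $\Phi$ contain one smooth probability density supported in each cube. For the cube containing $x_*$, we have $|\Psi_\phi(b)-\Gamma(0,x_*)|\le Mw_0^\alpha\varrho$, with $M$ free of $w_0$. Taking $Mw_0^\alpha\le c_0$ completes the proof. ∎

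**Lemma 2.** *Let $w,g,h\le1/4$, and suppose that $g\le w$ or $r<sd$. Uniformly over $\mathcal P$, $b$ and $\phi,\phi'\in\Phi\cup\{1\}$,*
$$\{E(\widehat B_1-B_1)^2\}^{1/2}\lesssim g^{s+r}+(nw)^{-1/2}+\{n^2g^d(g\vee w)\}^{-1/2},\tag{S.1}$$
$$\{E(\widehat B_2-B_2)^2\}^{1/2}\lesssim wh^s(h\wedge w)^s+n^{-1/2}+\{n^2h^d(h\vee w)/w\}^{-1/2}.\tag{S.2}$$

*Proof.* Write $A=A_\phi$, $Q=Q_{\phi'}(0,\cdot)$ and $R=R_{\phi'}$. The norms $\|A\|_s$, $\|R\|_s$ and $\|Q\|_r$ are bounded. For observations $O_1,O_2$, the Hoeffding decomposition bounds the variance of a U-statistic with kernel $\mathcal K$ by a constant times
$$n^{-1}E[\{E(\mathcal K\mid O_1)\}^2+\{E(\mathcal K\mid O_2)\}^2]+n^{-2}E\mathcal K^2.\tag{S.3}$$

*Bias of $\widehat B_1$.* The $D_j$ are orthogonal projections. Local polynomial approximation gives $|D_jA(t,\cdot)|\lesssim2^{-js}$ and $|D_jQ|\lesssim2^{-jr}$. Thus the terms with $j>J$ in
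$$B_1=\sum_{j\ge0}\int K_w(t)\langle D_jA(t,\cdot),D_jQ\rangle\,dt$$
sum to $O(g^{s+r})$. Also $\int K_{w'}(t)A(t,u)\,dt=A(0,u)+O(w'^s)$ for every $w'\le1$. When $w_j>w$, replacing $w$ by $w_j$ therefore changes term $j$ by
$$O(w_j^s2^{-jr})=O\{g^{s+r}2^{-(as-r)(J-j)}\}.$$
These changes sum to $O(g^{s+r})$ because $as>r$.

*Variance of $\widehat B_1$.* The kernel $D_j$ is $O(2^{jd})$ and vanishes at distances exceeding $M2^{-j}$. For level $j$ of (3), the three second moments in (S.3) are thus $O(2^{-2jr}/w)$, $O(2^{-2js})$ and $O(2^{jd}/w_j)$. Moreover,
$$2^{jd}/w_j\le2^{-(d-a)(J-j)}/\{g^d(g\vee w)\}.$$
Summing the standard deviations over $j$ proves (S.1).

*Bias of $\widehat B_2$.* Only times up to $w+h\le1/2$ enter (4). By bilinearity, $B_2-E\widehat B_2=B_2(A',R')$, where $A'=A-\Pi A$ and $R'=R-\Pi R$. Both residuals are $O(h^s)$, so the bias is $O(wh^{2s})$.

Suppose now that $w\le h$, and fix $u$. Taylor expansion gives $A'=P_1+O(w^s)$ and $R'=P_2+O(w^s)$ on $[0,w)$. Here $P_1$ and $P_2$ are polynomials in $t$ of degree at most $k$, and both are $O(h^s)$ on this interval. Hence
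$$A'(t,u)\int_0^tR'(t',u)\,dt'=P_1(t)\int_0^tP_2(t')\,dt'+O(w^{1+s}h^s).$$
The polynomial on the right has degree at most $2k+1$ and no constant term, so $K_w$ annihilates it. The bias is then $O(w^{1+s}h^s)$.

*Variance of $\widehat B_2$.* Put $\ell=h\vee w$, and write $u\sim u'$ for points in the same spatial cube. The kernel of $\Pi$ is $O(h^{-d-1})$ and is supported on pairs in the same space-time cube. Consequently,
$$\int_0^w\{|\Pi A^{(i)}(t,u)|+|\Pi R^{(i)}(t,u)|\}\,dt\lesssim\frac{w}{\ell h^d}\,I(u\sim U_i,\ Z_i\le2\ell).$$
The first term of (4) vanishes unless $Z_i\le w$, and the second unless $Z_{i'}\le w$. The third includes an integral over one spatial cube. Using $|K_w|\lesssim1/w$, we obtain
$$|\mathcal K|\lesssim\frac{I(U_1\sim U_2,\ Z_1\vee Z_2\le2\ell)}{\ell h^d}\Big\{I(Z_1\le w)+I(Z_2\le w)+\frac w\ell\Big\}.$$
The density of $(Z,U)$ is bounded on $[0,1/2]\times\mathcal U$. Both conditional means of $\mathcal K$ are therefore bounded, and $E\mathcal K^2\lesssim w/(\ell h^d)$. Now (S.3) gives (S.2). ∎

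For $\delta,w\in(0,1]$, define $g$ and $h$ by
$$g^{s+r}=\delta=wh^s(h\wedge w)^s,\tag{S.4}$$
and put
$$\mathcal I_0=nw\delta^2,\qquad\mathcal I_X=n^2\delta^2g^d(g\vee w),\qquad\mathcal I_C=n^2\delta^2h^d(h\vee w)/w.$$

**Lemma 3.** *(a) If $d\le4s$, all three quantities are at least 1 at $(\delta,w)=(n^{-1/2},1)$.*

*(b) Let $d>4s$, $\delta_C=n^{-\rho_C}$ and $\delta_X=n^{-\rho_X}$. There are $w_C,w_X\in(0,1]$, with $w_C\to0$ and $w_X\le\delta_X^{\theta/(s+r)}$, such that*
$$\mathcal I_0=\mathcal I_C=1\ \text{ at }(\delta_C,w_C),\qquad\mathcal I_X=\mathcal I_C=1\ \text{ at }(\delta_X,w_X).$$
*The pair with the larger $\delta$ has the larger $w$. At that pair all three quantities are at least 1.*

*Proof.* In (a), $h=n^{-1/(4s)}\le g$. Thus $\mathcal I_0=1$ and $\mathcal I_X\ge\mathcal I_C=n^{1-d/(4s)}\ge1$.

For the first pair in (b), take
$$w_C=n^{-(d-4s)/(3d+4s)},\qquad h=n^{-4/(3d+4s)}\qquad\text{if }d\le4s+4,$$
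$$w_C=n^{-(d+1-2s)/N},\qquad h=n^{-(2s+5)/N}\qquad\text{if }d\ge4s+4,$$
where $N=(2s+3)(d+1)+4s$. We have $h\le w_C$ in the first case and $h\ge w_C$ in the second. Substitution verifies (S.4) and $\mathcal I_0=\mathcal I_C=1$.

For the second pair, let $g=\delta_X^{1/(s+r)}$. By (7),
$$n^2\delta_X^2g^{d+\theta}=1,\qquad\delta_X/g^\theta\le g^{2s(1+\theta/d)},\tag{S.5}$$
and the inequality is an equality if $\theta<1$. At $w=g^\theta$ it follows that $\mathcal I_X=1$, $h\le g^{1+\theta/d}\le w$ and $\mathcal I_C\le1$. If $\theta<1$, then $\mathcal I_C=1$ and we take $w_X=g^\theta$. If $\theta=1$, decreasing $w$ leaves $\mathcal I_X$ unchanged and increases $\mathcal I_C$ continuously to infinity. We stop when $\mathcal I_C=1$.

Finally, $\mathcal I_C$ is strictly increasing in $\delta$ and strictly decreasing in $w$. Hence $\delta$ and $w$ increase together along the curve $\mathcal I_C=1$. Both $\mathcal I_0$ and $\mathcal I_X$ are nondecreasing in each argument, which proves the last assertion. ∎

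### S.2 Proof of Theorem 1

Let $f_*$ be the uniform density on $\mathbb B$, and let $\mu(u)=1+|u|^2/(4p)$. For a target rate $\delta$ and a small constant $\epsilon$, put $\vartheta=\epsilon^2\delta$. Constants below do not depend on $\epsilon$.

Let $\beta_0=(\mathbf e_1,\dots,\mathbf e_d)$ consist of coordinate vectors. Obtain $\beta_1$ by replacing $\mathbf e_1$ with $(1-\vartheta^2)^{1/2}\mathbf e_1+\vartheta\mathbf e_p$. Then ${\rm dist}(\beta_0,\beta_1)=\vartheta$, and
$$\gamma(x)=\mu(\beta_1^{\rm T}x)-\mu(\beta_0^{\rm T}x)$$
is a quadratic polynomial with coefficients $O(\vartheta)$.

It suffices to construct priors $H_0$ and $H_1$ on $\mathcal P$, with indices $\beta_0$ and $\beta_1$, whose sample mixtures are within total variation distance $1/2$. The two error probabilities of any test then sum to at least $1/2$. Every estimator consequently errs by at least $\vartheta/2$, with probability at least $1/4$, under some law.

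If $d\le4s$, take $\delta=n^{-1/2}$, $f=f_*$, $\lambda=\mu$ and $\lambda_c=1$. The two sample laws have $\mathcal H^2\lesssim n\vartheta^2=\epsilon^4$, which is enough. From now on, let $d>4s$.

**Step 1: the scales.** There are two constructions, based on Lemma 3.

- Construction C uses $(\delta,w)=(\delta_C,w_C)$, with $h$ from (S.4), $h_0=h$ and $t_0=h\vee w$.
- Construction X is needed only when $\rho_X<\rho_C$. It uses $\delta=\delta_X$, $h_0=g=\delta^{1/(s+r)}$ and $t_0=g^\theta$.

Put $t_l=2^lt_0$, stopping at the first $l\ge0$ with $t_l\ge1$. There are $O(\log n)$ levels. For $l\ge1$, put $h_l=(\delta/t_l)^{1/(2s)}$.

Let $\eta$ be smooth and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Define
$$\chi_0(t)=\eta(t/t_0),\qquad\chi_l(t)=\eta(t/t_l)-\eta(t/t_{l-1}),\qquad\kappa_l(t)=\chi_l(4t)\quad(l\ge1).$$
Set $\kappa_0(t)=\eta(4t/w)$ in construction C and $\kappa_0=0$ in construction X. Then $\sum\chi_l=1$ on $[0,1]$ and $\sum\kappa_l\le1$. For $l\ge1$, the function $\kappa_l$ is supported in $[t_l/8,t_l/2]$ and $\chi_l$ in $[t_l/2,2t_l]$.

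Put $G_l=\int\kappa_l$, except that $G_0=1$ in construction X. Thus $G_l\le1$, $G_l\asymp t_l$ for $l\ge1$, and $G_0\asymp w$ in construction C. We claim that
$$\delta/2\le h_l\le h_0\le t_l,\qquad nh_0^d\to0,\qquad n^2\delta^2\sum_lh_l^d\,t_l/G_l\lesssim1.\tag{S.6}$$

The bound $h_l\ge\delta/2$ follows from the definitions and $t_l\le2$. In construction C, $h_l\le2^{-l/(2s)}h$, and $\mathcal I_0=\mathcal I_C=1$ gives $nh^d\le w\to0$. The remaining claims follow from $\mathcal I_C=1$.

In construction X, (S.5) gives $h_l\le2^{-l/(2s)}g^{1+\theta/d}$ for $l\ge1$, and hence the first and third claims. Since $g^\theta\ge w_X\ge w_C$, we also have
$$ng^d=(n\delta_X^2g^\theta)^{-1}\le(\delta_C/\delta_X)^2\to0.$$

**Step 2: the priors.** Take a smooth $\psi$, supported in $(-1,1)^d$, with $\sum_{j\in\mathbb Z^d}\psi^2(u-j)=1$. Let the $\xi_{lj}$ be independent copies of a bounded variable whose first $2d$ moments are standard normal. Gauss–Hermite quadrature with $d+1$ nodes provides such a variable. Define
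$$F_l(u)=\sum_j\xi_{lj}\,\psi(u/h_l-j).$$
These fields are uniformly bounded. By additivity of cumulants, the first $2d$ moments of $F_l(u)$ are standard normal at every $u$.

Under $H_0$, let $F'_l=F_l$. Under $H_1$, let the $F'_l$ be independent copies of the $F_l$. Put $a_l=\epsilon h_l^s$, $y_l(x)=\gamma(x)/a_l$ and
$$\omega_l(x)=\sum_{j=0}^d{\rm He}_j\{F'_l(\beta_0^{\rm T}x)\}\,\frac{y_l(x)^j}{j!},$$
where ${\rm He}_j$ is the probabilists' Hermite polynomial.

Let $\mathsf N$ be standard normal and let $P$ be a polynomial of degree at most $d$. The identity $E\{{\rm He}_j(\mathsf N)P(\mathsf N)\}=EP^{(j)}(\mathsf N)$ gives
$$E\omega_l(x)=1,\qquad E[\omega_l(x)P\{F'_l(\beta_0^{\rm T}x)\}]=EP\{\mathsf N+y_l(x)\}.\tag{S.7}$$
Under $H_0$, weighting by $\omega_l$ thus imitates a shift of $a_lF_l$ by $\gamma$.

Under $H_i$, take $\beta=\beta_i$ and
$$\lambda(t,u)=\mu(u)+\sum_l\chi_l(t)a_lF_l(u),\qquad\lambda_c(t,x)=1-\sum_l\kappa_l(t)G_l^{-1}\log\omega_l(x).\tag{S.8}$$
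Take $f=f_*$ in construction C, and $f=f_*\omega_0/\int f_*\omega_0$ in construction X.

We check that these laws belong to $\mathcal P$. Derivatives of order $j\ge0$ of $\omega_l-1$ and $\log\omega_l$ are $O(\epsilon\delta h_l^{-s-j})$. The factor $\delta h_l^{-s}$ equals $t_lh_l^s$ for $l\ge1$. For $l=0$, it equals $w(h\wedge w)^s$ in construction C and $g^r$ in construction X.

It follows that derivatives of order $j$ of the summands in (S.8) are $O(\epsilon h_l^{s-j})$, with $h\wedge w$ replacing $h_0$ in the censoring summand. In construction X, derivatives of order $j$ of $\omega_0-1$ are $O(\epsilon g^{r-j})$.

By interpolation and the bounded overlap of the time supports, the perturbations of $\mu$, $1$ and $f_*$ have Hölder norms $O(\epsilon)$ of the required orders. For small $\epsilon$, both hazards are at least $1/2$, and C1, C2 and C4 hold. Condition C3 holds because $\mathbf e^{\rm T}\nabla\mu(\mathbf e/4)=1/(8p)$ and $s>1$.

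**Step 3: a more informative experiment.** A *clock* with profile $\chi$ and multiplier $\nu$ is a time in $[0,\infty]$ with hazard $\nu\chi(t)$. Its density relative to the reference clock with $\nu=1$ is
$$\mathcal L_\nu(z)=\nu^{I(z<\infty)}\exp\Big\{-(\nu-1)\int_0^z\chi\Big\}.$$
Suppose that $\nu,\nu'\in[1/2,2]$ and $\int\chi\le4$. Then this density is bounded above and below, and each of its derivatives in $\nu$ is bounded. Treating $z<\infty$ and $z=\infty$ separately gives
$$\|\mathcal L_\nu-\mathcal L_{\nu'}\|_{L_2}^2\lesssim(\nu-\nu')^2\int\chi,\tag{S.9}$$
where the norm is under the reference law.

Draw $4n$ covariate vectors from $f_*$, independently of the fields. Given the covariates and fields, give each subject the following independent clocks at each level $l$:

- a failure clock $T_l$, with profile $\chi_l$ and multiplier $(\mu+a_lF_l)(\beta_i^{\rm T}x)$ under $H_i$;
- a censoring clock $C_l$, with profile $\kappa_l$ and multiplier $1-G_l^{-1}\log\omega_l(x)$.

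In construction X, replace $C_0$ by a variable that equals $\infty$ with probability $\exp(-1)\omega_0(x)$ and 0 otherwise. Its reference law has $\omega_0=1$. In every case, the relative density of $C_l$ is bounded above and below and equals $\omega_l(x)$ at $\infty$. Its squared $L_2$ distance from 1 is $O(y_l^2/G_l)$.

The larger experiment records the covariates and, at every level, the pair $\{T_l\wedge C_l,\ I(T_l<C_l)\}$. To recover the original data, add an independent censoring time with hazard $1-\sum\kappa_l$. Keep the earliest time and its type, and truncate at 1. This reproduces (S.8).

In construction X, first discard the subjects with $C_0=0$. Given the fields, each subject is retained with probability at least $1/3$, and retained covariates have density $f$. At least $n$ subjects remain with probability $1-o(1)$. In either construction we keep the first $n$. It therefore suffices to bound $\mathcal H^2$ in the larger experiment.

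Condition on the covariates, whose law is the same under both priors. At level $l$, join two subjects if their values of $\beta_0^{\rm T}X$ are within $4h_l$ in maximum norm. By (S.6), $|\beta_1^{\rm T}x-\beta_0^{\rm T}x|\le h_l$ for small $\epsilon$. Distinct connected components therefore involve disjoint random coefficients. Both conditional mixtures factor over levels and components, so we may add the corresponding values of $\mathcal H^2$.

**Step 4: components with at least two subjects.** For a component of size $j\ge2$ at level $l$, reveal all its clocks. Let $\mathcal C$ be the product of the censoring densities. Let $\mathcal E_i$ be the product of the failure densities with index $\beta_i$, and let $\mathcal E_*$ be $\mathcal E_0$ with $F_l=0$.

With expectations taken over the fields, the two mixture densities are $E(\mathcal C\mathcal E_0)$ and $E\mathcal C\,E\mathcal E_1$. Both are at least $M^{-j}$. Their difference is
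$${\rm cov}(\mathcal C,\mathcal E_0)+E\mathcal C\,E(\mathcal E_0-\mathcal E_1).\tag{S.10}$$

The squared covariance is at most $E(\mathcal C-1)^2\,E(\mathcal E_0-\mathcal E_*)^2$. These two factors depend on disjoint sets of clock values. Telescoping the products and applying (S.9), we bound the reference integral of the squared covariance by
$$M^j\,\frac{\vartheta^2}{a_l^2G_l}\;a_l^2t_l=M^j\vartheta^2t_l/G_l.$$

Changing $\beta_0$ to $\beta_1$ changes each failure multiplier by $O\{\vartheta(1+a_l/h_l)\}=O(\vartheta)$. The second term of (S.10) thus has squared norm at most $M^j\vartheta^2t_l$. Since $G_l\le1$, the component contributes at most $M^j\vartheta^2t_l/G_l$ to $\mathcal H^2$, after enlarging $M$.

The density of $\beta_0^{\rm T}X$ is bounded. Counting spanning trees shows that the expected number of components of size $j$ is at most
$$\binom{4n}{j}j^{j-2}(Mh_l^d)^{j-1}\le n(M'nh_l^d)^{j-1}$$
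for a constant $M'$. By (S.6), the series over $j\ge2$ is geometric with ratio tending to zero. The expected total contribution of these components is therefore
$$\lesssim n^2\vartheta^2\sum_lh_l^d\,t_l/G_l\lesssim\epsilon^4.$$

**Step 5: isolated subjects.** Here we use only the recorded pair. Let $z=T_l\wedge C_l$. Given the fields, the relative density of the pair is a product $\mathcal C\mathcal E_i$. A clock that rings at $z$ contributes $\mathcal L_\nu(z)$, and one that has not rung contributes only the exponential factor of $\mathcal L_\nu(z)$.

Put $z_l=t_l/2$ for $l\ge1$. Put $z_0=w/2$ in construction C and $z_0=0$ in construction X. The censoring clock cannot ring after $z_l$. There are three cases.

(i) Suppose that $z>z_l$, allowing $z=\infty$. Then $\mathcal C=\omega_l(x)$. Let $P$ be the Taylor polynomial of degree $d$, at zero, of
$$\zeta\mapsto\mathcal L_{\mu(\beta_0^{\rm T}x)+a_l\zeta}(z).$$
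For bounded $\zeta$ the remainder is $O(a_l^{d+1})$. This is $O(1/n)$, because $a_l\le h_0\le n^{-1/d}$ for large $n$.

Under $H_0$, (S.7) shows that the mixture density is $EP(\mathsf N+y_l)+O(1/n)$. Under $H_1$, the weight $\omega_l$ is independent of $F_l$ and has mean 1, while $\zeta=y_l+F_l(\beta_1^{\rm T}x)$. The mixture density is again $EP(\mathsf N+y_l)+O(1/n)$. Over all subjects and levels, this case contributes $O(n^{-1}\log n)$.

(ii) Suppose that $z\le z_l$, and that either $l\ge1$ or construction X is used. No failure hazard has accumulated at this level, so $\mathcal E_i=1$. The field $F'_l$ has the same law under both priors, and the mixture densities coincide.

(iii) Suppose that $l=0$ and $z\le w/2$ in construction C. This set has reference probability $O(w)$. Decomposition (S.10) still applies, and its second term is $O(\vartheta)$. For a failure,
$$|\mathcal C-1|\lesssim|y_0|,\qquad|\mathcal E_0-\mathcal E_*|\lesssim a_0.$$
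For a censoring,
$$|\mathcal C-1|\lesssim|y_0|/w,\qquad|\mathcal E_0-\mathcal E_*|\lesssim a_0w.$$
In both situations the covariance is $O(a_0|y_0|)=O(\vartheta)$. This case contributes $O(nw\vartheta^2)=O(\epsilon^4)$ in total.

Combining Steps 4 and 5 gives $\mathcal H^2\le M\epsilon^4+o(1)$. A small fixed $\epsilon$ makes the total variation distance at most $1/2$ for large $n$. Construction C keeps $f=f_*$, so it also proves the assertion for uniform covariates. ∎

### S.3 Proof of Theorem 2

We may replace $r$ by $r\wedge(s\vee d)$. This enlarges the class, up to a constant in $L$, and leaves $\rho$ unchanged.

Take $\delta=n^{-\rho}$, the corresponding $w$ from Lemma 3, and $g,h$ from (S.4). Then $g\to0$. Also $h\to0$, since either $h=n^{-1/(4s)}$ or $\mathcal I_C=1$ gives $h^d\le1/n$. Replace $w$ by $w_0w$, and round $g$ and $h$ down to powers of $1/2$. These changes affect (S.1) and (S.2) only by constants.

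Lemma 2 applies for large $n$. Indeed, if $d\le4s$ then $g\le w=w_0$, and otherwise $r\le d<sd$. Lemmas 2 and 3 therefore yield
$$\sup_bE\{\widehat\Psi(b)-\Psi(b)\}^2\lesssim\delta^2.\tag{S.11}$$

Let $\Omega_j$ be the event that $|\widehat\Psi-\Psi|\le c_02^{-j}/4$ at all points of $\mathcal N_j$ within $5\cdot2^{-j}$ of $\beta$. These points are nonrandom. Volume comparison on the Grassmann manifold bounds their number by a constant. Chebyshev's inequality gives ${\rm pr}(\Omega_j^c)\lesssim4^j\delta^2$.

Suppose that ${\rm dist}(\widehat b_{j-1},\beta)\le2^{1-j}$, which always holds for $j=1$. Every candidate at step $j$ is then within $5\cdot2^{-j}$ of $\beta$. One candidate is within $2^{-j}c_0/(2M_0)$ of $\beta$. On $\Omega_j$, comparison with this candidate and (5) give
$$c_0\,{\rm dist}(\widehat b_j,\beta)\le\Psi(\widehat b_j)\le c_02^{-j}/2+c_02^{-j}/2.$$

By induction, ${\rm dist}(\widehat b_j,\beta)\le2^{-j}$ on $\Omega_1\cap\dots\cap\Omega_j$. All later steps together move the estimate by at most $3\cdot2^{-j}$. Hence, for every $j$ up to the stopping index $j_*$,
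$${\rm pr}\{{\rm dist}(\widehat\beta,\beta)>4\cdot2^{-j}\}\lesssim4^j\delta^2.$$
Summing these tail bounds gives $E\,{\rm dist}(\widehat\beta,\beta)\lesssim2^{-j_*}+\sum_{j\le j_*}2^j\delta^2\lesssim\delta$. ∎

### S.4 Proof of Theorem 3

Put $w=n^{-1/(2s+3)}$ and $\delta=w^{s+1}=(nw)^{-1/2}$.

*Upper bound.* Let $f_T(t,u)=\lambda(t,u)\exp\{-\int_0^t\lambda(t',u)\,dt'\}$. Given $X=x$, observed failures have subdensity
$$f_T(t,\beta^{\rm T}x)-\int_0^t\pi(t,c,x)\,dc.\tag{S.12}$$
Define $A_\phi$ using $f(x)$ times (S.12) in place of $q\lambda$, and estimate
$$\Psi'_\phi(b)=B_1\{A_\phi,Q_1(0,\cdot)\}-B_1\{A_1,Q_\phi(0,\cdot)\}$$
by (3).

Let $\Psi^\circ_\phi$ be (2) with $(q,\lambda)$ replaced by $(f,f_T)$. The proof of Lemma 1 applies to $\Psi^\circ$, because $\|f_T\|_s\lesssim1$ and $f_T(0,\cdot)=\lambda(0,\cdot)$.

Expand $\pi$ in $(t,c)$ at the origin. The integral in (S.12) is a polynomial in $t$ of degree at most $k+1$ with no constant term, plus $O(t^{s+1})$. Thus $|\Psi'_\phi-\Psi^\circ_\phi|\lesssim\delta$.

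Replace $r$ by $r\wedge(s\vee d)$, which preserves $r+s\ge(d+1)/2$. Let $g$ be $\delta^{1/(s+r)}$ rounded down to a power of $1/2$. Either $r\le d<sd$, or $r=s$ and $g\le w$. The proof of (S.1) uses only the smoothness of $A$ and $Q$ and boundedness of the covariate and failure densities, so it remains valid.

Since $g^{d+1}\gtrsim\delta^2$, the bound (S.1) is $O\{\delta+(n\delta)^{-1}\}=O(\delta)$. Hence (S.11) holds with target $\Psi^\circ$, and the argument in S.3 gives risk $O(\delta)$.

If there is no censoring before time 1 and $f$ is known, then $\Psi'_\phi=\Psi^\circ_\phi$. With $w=w_0$, this is the mean of a known bounded function of one observation. The same search then attains the root-$n$ rate, as stated in Section 4.

*Lower bound.* Use $f_*$, $\mu$, $\beta_0$, $\beta_1$ and $\vartheta=\epsilon^2\delta$ from S.2. Under $P_1$, let $X$ have density $f_*$. Given $X=x$, let $T$ and $C$ be independent exponential variables with rates $\mu(\beta_1^{\rm T}x)$ and 1.

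Let $\Upsilon(t,x)$ be the exponential density with rate $\mu(\beta_0^{\rm T}x)$ minus that with rate $\mu(\beta_1^{\rm T}x)$. This function and each of its derivatives are $O(\vartheta)$ on $[0,1]\times\mathbb B$. For a smooth density $\sigma_0$ supported in $(0,1)$, put
$$\sigma(t,c)=\frac2{t+w}\,\sigma_0\Big(\frac{2c}{t+w}\Big).$$

Construct $P_0$ from $P_1$ by three changes to the conditional law of $(T,C)$.

1. Add $\Upsilon(t,x)\sigma(t,c)$ to the density on $[0,1]^2$.
2. Subtract $\int_0^1\Upsilon(t,x)\sigma(t,c)\,dt$ from the subdensity of $C$ on $\{T>1,C\le1\}$.
3. Given $T>1$, let $T-1$ be exponential with rate $\mu(\beta_0^{\rm T}x)$, independently of $C$.

The first two changes preserve total mass. They are $O(\vartheta/w)$, so they also preserve positivity for large $n$. Under $P_0$, the conditional law of $T$ is exponential with rate $\mu(\beta_0^{\rm T}x)$. Derivatives of order $j$ of $\Upsilon\sigma$ are $O(\vartheta w^{-1-j})=O(\epsilon^2w^{s-j})$. Both laws therefore belong to $\mathcal P'$.

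The probability of $Z=1$ is unchanged. The observed failure and censoring subdensities at $z<1$ change by
$$\Upsilon(z,x)\int_z^1\sigma(z,c)\,dc\qquad\text{and}\qquad-\int_0^z\Upsilon(t,x)\sigma(t,z)\,dt.$$
Both changes vanish for $z\ge w$, because $\sigma(t,c)=0$ when $c\ge(t+w)/2$. Both are $O(\vartheta)$ for $z<w$, where the subdensities under $P_1$ are bounded below. The sample laws thus have $\mathcal H^2\lesssim nw\vartheta^2=\epsilon^4$. The testing argument in S.2 completes the proof. ∎
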